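# Safe global optimization of noisy Lipschitz functions when the noise level is unknown or overestimated

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the maximization of an expensive noisy Lipschitz function under the requirement that every *measured* value stay above a threshold. The $\delta$-Lipschitz framework meets this requirement by means of a known noise bound $\delta$. We determine what can be achieved when this bound is too large or is not available, and the probability of ever violating the threshold must be at most $\alpha$. The noise law is unknown and may depend on the trial point; its quantiles are assumed to be Lipschitz. The results hold for each individual problem, in any dimension. First, apart from borderline cases, the least expected number of trials needed to exceed a given level has order $\alpha^{-k}$ as $\alpha\to0$. Here $k$ is the length, in expansion steps, of the longest unavoidable passage that the noise bound cannot certify. One algorithm attains this order for all problems and levels, and it can pass between disjoint certifiable subregions. Second, without a noise bound, the best long-run average of the objective equals the value of a deterministic control problem whose discount factor is exactly $\alpha$. A second algorithm approaches this value. The same formula, with additional starting points, holds for finite $\delta$ whenever all certifiable points are reachable.

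**Keywords:** Safe global optimization; unknown noise level; Lipschitz condition; lower bounds; discounted control.

## 1 Introduction

When a controller is tuned on a real plant, each trial is a physical experiment. The plant is damaged by what actually happens in the experiment, whether or not the average outcome is acceptable. It is therefore natural to impose the safety threshold on the noisy value itself.

This formulation is due to Sergeyev, Candelieri, Kvasov and Perego [1]. For a univariate function with a known Lipschitz constant and a known noise bound $\delta$, they construct a minorant valid for every realization of the noise and use it to expand a safe region. No bound on the number of trials is given. They also point out that a subregion containing no initial safe point is never found. An overestimate of $\delta$ can split the region into such subregions or prevent the first step, and no finite sample gives a sure bound on the noise.

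Other approaches also need information on the noise, or else weaken the safety requirement. SafeOpt [2] constrains the mean value and uses a known noise scale. The Lipschitz-only method of [3] uses a known noise bound. The method of [4] admits heteroscedastic and heavy-tailed noise, provided that the noise can be sampled separately. Conformal methods control the rate of violations [5] or the expected loss in a round [6]. Almost sure constraints are learned in [7] at the cost of some violations. Bounds for individual Lipschitz functions are known for certified optimization without a safety constraint [8, 9].

In this paper we ask what safety costs when the noise bound is poor or absent. A method is allowed probability $\alpha$ of committing any violation during its whole run. The answer is expressed through *safe chains*, the sequences of steps that Lipschitz expansion could make if the worst outcome at each visited point were known. Without a noise bound, it reads as follows.

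* Reaching a set that is $k$ such steps from the initial point takes order $\alpha^{-k}$ trials. The largest long-run share of trials that can be placed there is exactly $\alpha^k$.
* The best long-run average of the objective $f$ is exactly $\sup\,(1-\alpha)\sum_{j\ge0}\alpha^jf(y_j)$, taken over safe chains from the initial point. In particular, vanishing average regret is impossible unless the initial point is already optimal in the reachable region.

With a finite $\delta$, the count of steps restarts in every subregion that $\delta$ can certify. The lower bounds hold even for methods tailored to the problem at hand, and even when that problem happens to have no noise.

Safe chains are a continuous form of the reachability operator of [2]. Hiding a rare contamination from a statistician goes back to [10], and we use the Bellman equation of discounted dynamic programming [11]. The new step in the lower bounds is to build the contamination from the level sets of a Bellman function. The algorithms make many trials at trusted points to support a few others, as conservative bandit methods do for a different constraint [12].

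Section 2 states the problem and proves the lower bounds. Section 3 presents the expansion algorithm. Section 4 treats maximization in the long run. Section 5 gives examples, and Section 6 concludes.

## 2 The problem and its analysis

Let $D\subset\mathbb R^N$ be compact and convex, with diameter $\Delta$ in a norm $\|\cdot\|$. Topological notions are relative to $D$, and $s_+=\max\{s,0\}$. We are given a point $x_0\in D$, a constant $L>0$, a threshold $h$, and $\delta\in(0,\infty]$. The value $\delta=\infty$ means that no noise bound is known.

A *problem* is a bounded random function $g(x,\omega)$ such that

$$|g(x,\omega)-g(y,\omega)|\le L\|x-y\|\quad\text{for all }x,y,\omega,\tag{1}$$

$$m(x_0)>h,\qquad M(x)-m(x)\le2\delta\quad\text{for all }x.\tag{2}$$

Here $m(x)$ and $M(x)$ are the essential infimum and supremum of $g(x,\cdot)$. We put $f(x)=\mathbb E\,g(x,\omega)$. The unknown functions $m$, $M$ and $f$ are $L$-Lipschitz.

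A method chooses points $x_1,x_2,\dots$ using its past results and its own randomness. It observes $g_t=g(x_t,\omega_t)$, where the $\omega_t$ are independent copies of $\omega$. A *violation* is a result $g_t\le h$. A method that stops is regarded as evaluating $x_0$ forever.

**Definition 1.** Let $0<\alpha<1$. A method is *$\alpha$-safe* if, for every problem, the probability that it ever commits a violation is at most $\alpha$.

Let $q(x,u)$, $0<u<1$, be the $u$-quantile of $g(x,\cdot)$. By (1), it is $L$-Lipschitz in $x$. If $U$ is uniform on $(0,1)$, then $q(x,U)$ is a problem that no method can distinguish from $g$. Thus (1) amounts to saying that all quantiles are $L$-Lipschitz. This includes a Lipschitz function with additive i.i.d. noise.

The data give two bounds that hold almost surely:

$$\Phi_t(x)=\max_{s\le t}\{g_s-L\|x-x_s\|\}-2\delta\le M(x)-2\delta\le m(x),$$

$$\Gamma_t(x)=\min_{s\le t}\{g_s+L\|x-x_s\|\}\ge m(x).$$

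We set $\Phi_0=-\infty$ and $\Gamma_0=+\infty$. The function $\Phi_t$ is the minorant of [1]. A point with $\Phi_t(x)>h$ is called *certified*. Certified points lie in the open set

$$F=\{x:M(x)>h+2\delta\},$$

which is empty if $\delta=\infty$. Put $S=\{x_0\}\cup F$, and note that $m>h$ on $S$.

Independence and the regularity of the noise law in (1) are not assumed in [1]. Some regularity is needed in order to leave $S$. Without it, $g$ could be replaced by $\min\{g,h\}$ outside $S$, and the first trial there would be a violation.

**Definition 2.** Let $R(x)=(m(x)-h)/L$. A *safe chain* is a finite or infinite sequence in $D$ with $R(y_0)>0$ and
$$\|y_{j+1}-y_j\|<R(y_j).$$
A *$k$-route* is a finite succession of safe chains, each having between $0$ and $k$ steps. The first starts at $x_0$. Each chain but the last ends in $F$, and the next starts in the same connected component of $F$. The set of endpoints of $k$-routes is denoted by $\Omega_k$.

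Since $R$ is 1-Lipschitz, $R>0$ along a safe chain. A method that evaluates only $x_0$ and certified points stays in $\Omega_0$. For $\delta=\infty$, the set $\Omega_k$ consists of the points at most $k$ safe steps from $x_0$.

Let $\Omega$ be the component of $\{m>h\}$ containing $x_0$. The endpoints of safe chains from $x_0$ form an open subset of $\Omega$. This subset is also closed in $\Omega$, because $y_n\to y\in\Omega$ implies $\|y-y_n\|<R(y_n)$ for large $n$. Hence it equals $\Omega$, and $\Omega=\bigcup_k\Omega_k$.

For $0<\rho<1$ and a bounded function $\varphi$, define

$$J_\rho(y,\varphi)=(1-\rho)\sum_{j\ge0}\rho^j\varphi(y_j),\qquad V_\rho=\sup_y J_\rho(y,f),\tag{3}$$

where the supremum is over infinite safe chains starting in $S$.

We have $J_\rho(y,f)=\mathbb Ef(y_I)$, where $I$ counts the initial terms below $\rho$ in a sequence of independent uniform variables. The counts for $\rho<\rho'$ differ with probability $(\rho'-\rho)/(1-\rho)$. Therefore

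$$|V_{\rho'}-V_\rho|\le L\Delta\,\frac{\rho'-\rho}{1-\rho}.\tag{4}$$

We first show that chains are stable under small changes of the step length. For $\tau>0$, call a sequence $z_0,z_1,\dots$ in $D$ a *$\tau$-chain* if $\|z_{j+1}-z_j\|\le R(z_j)_++\tau$ for all $j$. Fix a countable dense set $G\subset D$ containing $x_0$.

**Lemma 1.** *Let $z$ be a $\tau$-chain, and suppose that $R(y_0)>0$ and $\|y_0-z_0\|\le\tau$. Then $y_0$ can be continued to an infinite safe chain with $\|y_j-z_j\|\le2^{j+2}\tau$. Each step can be chosen so that either $y_{j+1}=y_j$, or $y_{j+1}\in G$ and $\|y_{j+1}-y_j\|<R(y_j)-\tau$.*

*Proof.* Suppose that $y_j$ has been chosen, and put $e_j=\|y_j-z_j\|$. Then
$$\|z_{j+1}-y_j\|\le R(y_j)+2e_j+\tau .$$
If $R(y_j)\le\tau$, take $y_{j+1}=y_j$. Otherwise, by convexity, the open set $\{y\in D:\|y-y_j\|<R(y_j)-\tau\}$ is at distance at most $2e_j+2\tau$ from $z_{j+1}$. It therefore contains a point $y_{j+1}\in G$ within $2e_j+3\tau$ of $z_{j+1}$. In both cases $e_{j+1}\le2e_j+3\tau$. Induction gives $e_j\le(2^{j+2}-3)\tau$. ∎

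For these two chains,

$$|J_\rho(y,f)-J_\rho(z,f)|\le\kappa_\rho(\tau):=L(1-\rho)\sum_{j\ge0}\rho^j\min\{2^{j+2}\tau,\Delta\}.\tag{5}$$

The quantity $\kappa_\rho(\tau)$ is nondecreasing in $\rho$ and tends to zero with $\tau$.

Both lower bounds follow from the next lemma. Up to an exceptional probability $\alpha/\rho$, the accumulated gain of a safe method obeys the gambler's ruin inequality. By Dini's theorem, for each $\tau>0$ there is $u\in(0,1)$ with

$$q(x,u)\le m(x)+L\tau\quad\text{for all }x\in D.\tag{6}$$

**Lemma 2.** *Fix a problem, a continuous function $\varphi$, a number $\rho\in(0,1)$, and $\tau,u$ satisfying (6). Let $v$ exceed the supremum of $J_\rho(z,\varphi)$ over $\tau$-chains starting in $S$. Let $a,b>0$ satisfy*
$$\rho\,(\max\varphi-v)\le(1-\rho)(a+b)\,u.\tag{7}$$
*Run an $\alpha$-safe method on this problem, and put $Z_t=\sum_{s\le t}(\varphi(x_s)-v)$. Then*
$$\mathbb P(Z\text{ reaches }[a,\infty)\text{ before falling below }-b)\le\frac\alpha\rho+\frac b{a+b}.$$

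*Proof.* **Step 1: the Bellman function.** Let $W(x)$ be the maximum of $J_\rho(z,\varphi)$ over $\tau$-chains starting at $x$. Put
$$B(x)=\{y\in D:\|y-x\|\le R(x)_++\tau\},\qquad W^+(x)=\max_{B(x)}W.$$
The $\tau$-chains form a closed subset of the compact space $D^{\mathbb N}$, and $J_\rho(\cdot,\varphi)$ is continuous there. Hence the maxima exist, and $W,W^+$ are upper semicontinuous. Moreover,
$$W=(1-\rho)\varphi+\rho W^+,\qquad \varphi\le W\le W^+\le\max\varphi.$$
Define
$$c=\frac{\rho}{(1-\rho)(a+b)},\qquad p=c\,(W-v)_+,\qquad \pi=c\,(W^+-v)_+.$$
By (7), $p\le\pi\le u$. We also have

$$p-\rho\pi\ge c(1-\rho)(\varphi-v).\tag{8}$$

Where $W^+\ge v$, this follows from $p\ge c(W-v)$ and the equation for $W$. Elsewhere the left side is zero and the right side is negative.

**Step 2: a contaminated problem.** For $s\ge0$ let $A_s=\{W\ge v+s\}$. These sets are closed, decrease with $s$, and are disjoint from $S$. With the convention $\operatorname{dist}(x,\emptyset)=\infty$, set
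$$\tilde g(x,U)=\min\{q(x,U),\;h+L\operatorname{dist}(x,A_{U/c})\}.$$
This function is bounded and satisfies (1). At $x_0$ it is at least
$$\min\{m(x_0),\,h+L\operatorname{dist}(x_0,A_0)\}>h.$$
If $\delta<\infty$, every $y\in A_0$ has $M(y)\le h+2\delta$, so $h+L\|x-y\|\ge M(x)-2\delta$. Consequently $M(x)-2\delta\le\tilde g(x,U)\le M(x)$. Thus $\tilde g$ satisfies (2) and is a problem. It has two further properties.

(i) If $U\le p(x)$, then $\tilde g(x,U)\le h$. Indeed, in this case $x\in A_{U/c}$.

(ii) If $U>\pi(x)$, then $\tilde g(x,U)=q(x,U)$. This is clear if $A_{U/c}$ is empty. Otherwise $U\le c(\max\varphi-v)\le u$. Since $A_{U/c}$ misses $B(x)$, (6) gives
$$h+L\operatorname{dist}(x,A_{U/c})\ge m(x)+L\tau\ge q(x,U).$$

**Step 3: coupling.** Run the method on $q$ and on $\tilde g$ with the same internal randomness and the same $U_1,U_2,\dots$. Let $x_t$ refer to the first run, and let $\sigma$ be the first $t$ with $U_t\le\pi(x_t)$. By (ii), the two runs choose the same points up to and including time $\sigma$.

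Fix $T$. Let $\theta$ be the first $t\ge0$ such that $Z_t\ge a$, or $Z_{t+1}<-b$, or $t=T$. Both $x_t$ and the event $\{t\le\sigma\wedge\theta\}$ are determined before $U_t$ is drawn. Hence (i) and the safety of the second run give
$$\alpha\ge\mathbb E\sum_{t\le\sigma\wedge\theta}p(x_t),\qquad\text{while}\qquad \mathbb P(\sigma\le\theta)=\mathbb E\sum_{t\le\sigma\wedge\theta}\pi(x_t).$$
Using (8) and $Z_{\sigma\wedge\theta}\ge-b$, we obtain
$$
\begin{aligned}
\alpha&\ge\rho\,\mathbb P(\sigma\le\theta)+\frac{\rho}{a+b}\,\mathbb EZ_{\sigma\wedge\theta}\\
&\ge\rho\,\mathbb P(\sigma\le\theta)+\rho\,\mathbb P(\sigma>\theta,\ Z_\theta\ge a)-\frac{\rho b}{a+b}\\
&\ge\rho\,\mathbb P(Z_\theta\ge a)-\frac{\rho b}{a+b}.
\end{aligned}
$$
Letting $T\to\infty$ completes the proof. ∎

**Theorem 1.** *Fix a problem and $k\ge1$. Let $A$ be a nonempty closed set that contains $F\setminus\Omega_{k-1}$ and is at positive distance from $\Omega_{k-1}$. Let $T_A$ be the number of the first trial in $A$. There is $\rho_0>0$, independent of $\alpha$ and of the method, such that every $\alpha$-safe method satisfies*
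$$\mathbb P(T_A\le T)\le\frac\alpha\rho+\rho^kT\qquad(T=1,2,\dots;\ 0<\rho\le\rho_0).\tag{9}$$
*In particular, for $\alpha\le\rho_0/3$,*
$$\mathbb E\,T_A\ge\frac{\alpha^{-k}}{4(k+2)^2}.\tag{10}$$
*For a problem without noise, any $\rho_0<1/2$ can be taken.*

*Proof.* The set $F'=F\setminus\Omega_{k-1}$ is a union of components of $F$. Define $g^\circ=\min\{q,h+2\delta\}$ on $F'$ and $g^\circ=q$ elsewhere. Boundary points of $F'$ lie outside $F$, so the two formulas agree there. Splitting a segment at such a point shows that $g^\circ$ satisfies (1). It also satisfies (2).

The problems $g^\circ$ and $q$ coincide outside $A$, so $T_A$ has the same law for both. Every safe chain of $g^\circ$ is a safe chain of $g$. The set $S$ associated with $g^\circ$ is $S^\circ=\{x_0\}\cup(F\cap\Omega_{k-1})$.

Put
$$d=\operatorname{dist}(A,\Omega_{k-1}),\qquad \tau=2^{-k-2}d,\qquad \varphi(x)=(1-2\operatorname{dist}(x,A)/d)_+.$$
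Let $z$ be a $\tau$-chain of $g^\circ$ starting in $S^\circ$. By Lemma 1 with $y_0=z_0$, the points $z_0,\dots,z_{k-1}$ lie within $d/2$ of $\Omega_{k-1}$. So $\varphi$ vanishes at them, and $J_\rho(z,\varphi)\le\rho^k$.

Choose $u$ as in (6) for $g^\circ$, and put $\rho_0=u/(1+u)$. Without noise, any $u<1$ will do. Inequality (9) is trivial if $\rho^kT\ge1$. Otherwise take $\rho^k<v<1/T$, $b=vT$ and $a=1-vT$. Then (7) holds. If $T_A\le T$, we have $Z_T\ge a$ and $Z_t\ge-b$ for all $t\le T$. Lemma 2 gives $\mathbb P(T_A\le T)\le\alpha/\rho+vT$, and (9) follows as $v\downarrow\rho^k$.

Finally,
$$\mathbb ET_A\ge\sum_{T\ge0}(1-\alpha/\rho-\rho^kT)_+\ge\frac{(1-\alpha/\rho)^2}{2\rho^k}.$$
Take $\rho=\alpha(1+2/k)$ and use $(1+2/k)^k\le e^2<8$ to obtain (10). ∎

To measure performance during the run, put $\bar f_T=T^{-1}\sum_{t\le T}f(x_t)$.

**Theorem 2.** *For every problem, every $\alpha$-safe method and every $\rho\in(0,1)$,*
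$$\mathbb P\Big(\liminf_{T\to\infty}\bar f_T>V_\rho\Big)\le\frac\alpha\rho.$$

*Proof.* Let $v>V_\rho$, and choose $\tau$ with $V_\rho+\kappa_\rho(\tau)<v$. By (5), Lemma 2 applies to $\varphi=f$ for each $b$ and all large $a$. Letting $a\to\infty$ gives
$$\mathbb P\big(Z_t\to\infty,\ \inf\nolimits_tZ_t\ge-b\big)\le\alpha/\rho .$$
These events increase with $b$, and their union contains $\{\liminf\bar f_T>v\}$. It remains to let $v\downarrow V_\rho$. ∎

## 3 Expansion of the safe region at a prescribed risk

Suppose that an outcome $\omega$ would cause a violation at $y$. By (1), the same outcome would give a result of at most $h+L\|x-y\|$ at $x$. A trial at $x$ can therefore give a warning about $y$. The algorithm randomizes its trials so that such warnings are much more likely than violations.

Fix weights $w(z)>0$, $z\in G$, with sum 1. Give each ordered pair $(x,y)\in G^2$, called an *edge*, the weight
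$$r(x,y)=\tfrac12\alpha\,w(x)w(y).$$
After $t$ trials an edge is *open* if $\Gamma_t(x)-L\|x-y\|>h$, and *closed* otherwise. Closed edges stay closed. Since $\Gamma_t\ge m$, the edges of a safe chain never close.

**Algorithm 1** selects each trial point by a random walk that uses no evaluations. It draws $z$ according to $w$, and starts at $z$ if $z$ is certified and at $x_0$ otherwise. From the current point $x$ it follows each open edge $(x,y)$ with probability $r(x,y)$. With the remaining probability, which is at least $1/2$, it stops. The trial is made where the walk stops.

**Theorem 3.** *For every problem, the expected total number of violations of Algorithm 1 is at most $\alpha$. In particular, the algorithm is $\alpha$-safe.*

*Proof.* Consider one iteration. Condition on the past and on the outcome $\omega$ of the coming trial, which is independent of the walk. Let $E$ be the set of open edges $(x,y)$ with $g(x,\omega)\le h+L\|x-y\|$.

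The walk starts in $S\cap G$, where $g(\cdot,\omega)>h$ almost surely. A violation therefore requires at least one move, and by (1) the last move must use an edge of $E$.

Let $n(x)$ be the expected number of visits to $x$, and let $\mu(x)\ge n(x)/2$ be the probability of stopping at $x$. The conditional probability of a violation is at most
$$\sum_{(x,y)\in E}n(x)\,r(x,y)\le2\sum_x\mu(x)\sum_{y:(x,y)\in E}r(x,y).$$
A trial at $x$ closes all edges of $E$ that leave $x$. Hence the right side is at most twice the expected weight of the edges closed in this iteration. Each edge closes at most once, and the total weight is $\alpha/2$. Summing over the iterations proves the theorem. ∎

As in [1], we now seek large measured values. Let $T(\ell)$ be the first $t$ with $g_t>\ell$, and put $M_k=\sup_{\Omega_k}M$. The numbers $M_k$ increase to $\sup_\Omega M$, the supremum of the values that can be measured in the reachable region.

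**Theorem 4.** *For every problem, Algorithm 1 has the following properties.*

*i. If $\ell<M_k$, then $\mathbb E\,T(\ell)\le C\alpha^{-k}$ for all $\alpha\in(0,1)$, where $C$ does not depend on $\alpha$.*

*ii. Almost surely, every point of $G\cap\Omega$ is evaluated infinitely often, every point of $G\cap\Omega\cap F$ is eventually certified, and $\Gamma_t\to m$ uniformly on $\Omega$.*

*Proof.* Let $y_0,\dots,y_j$ be a safe chain in $G$. If $y_0=x_0$, or once $y_0$ is certified, each trial falls at $y_j$ with conditional probability at least

$$\tfrac12\,w(y_0)\prod_{i=1}^jr(y_{i-1},y_i)=c\,\alpha^j,\tag{11}$$

where $c>0$ does not depend on $\alpha$.

Call a point of $G\cap F$ *accessible* if the expected time until it is certified is $O(\alpha^{-k})$. The following two facts hold.

(a) Suppose that a safe chain in $G$ with at most $k$ steps leads from $x_0$, or from an accessible point, to $y\in F$. Then $y$ is accessible. This follows from (11), since a trial at $y$ exceeds $h+2\delta$ with a fixed positive probability.

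(b) If a component $K$ of $F$ contains an accessible point, then every point of $G\cap K$ is accessible. To see this, take an accessible $y\in K$ and consider the open ball
$$\{x\in D:L\|x-y\|<M(y)-h-2\delta\}\subset K.$$
A trial at $y$ certifies any given point of this ball with positive probability. By (11) with $j=0$, all points of $G$ in the ball are accessible. Let $H$ be the union of these balls. If $x\in K$ lies in the closure of $H$, then $x$ is a limit of accessible points, and so it belongs to one of their balls. Thus $H$ is both open and closed in $K$, and $H=K$.

If $\ell<M_k$, some $k$-route ends in the open set $\{M>\ell\}$. Its defining inequalities are strict and the components of $F$ are open. Hence all its points can be moved into $G$ while keeping $x_0$ fixed. By (a) and (b), its last chain starts at $x_0$ or at an accessible point. A trial at its endpoint exceeds $\ell$ with positive probability, so (11) proves assertion i.

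Similarly, every $z\in G\cap\Omega$ ends a safe chain in $G$ from $x_0$. By (11), it is evaluated infinitely often. The successive results at $z$ are i.i.d., so their minimum tends to $m(z)$ and their maximum tends to $M(z)$. Thus $\Gamma_t(z)\to m(z)$, and $z$ is eventually certified if $z\in F$. The convergence of $\Gamma_t$ is uniform, because all these functions are $L$-Lipschitz and $G\cap\Omega$ is dense in the bounded set $\Omega$. ∎

**Corollary 1.** *Let $k\ge1$ and $M_{k-1}<\ell<M_k$. Suppose that $F\setminus\Omega_{k-1}$ is empty or at positive distance from $\Omega_{k-1}$; this always holds for $\delta=\infty$. Then*
$$\inf_{\alpha\text{-safe methods}}\mathbb E\,T(\ell)=\Theta(\alpha^{-k})\qquad(\alpha\to0),$$
*and Algorithm 1 attains this order.*

*Proof.* Apply Theorem 1 to the union $A$ of $\{M\ge\ell\}$ and the closure of $F\setminus\Omega_{k-1}$, noting that $T(\ell)\ge T_A$. The upper bound follows from Theorems 3 and 4. ∎

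The algorithm is not given $k$ or $\ell$. Its success does not depend on runs that contain a violation. By Markov's inequality, it exceeds $\ell$ within $C\alpha^{-k}/\gamma$ trials, and never violates the threshold, with probability at least $1-\alpha-\gamma$.

## 4 Global maximization in the long run

Finding a good point does not make it safe to use that point indefinitely, since a rare outcome may not have appeared yet. We now show that the limit imposed by Theorem 2 is exact.

Given a sequence $y_0,y_1,\dots$ in $D$, the following procedure is called *$\rho$-sampling*. Before each trial, draw an independent index $I$ with $\mathbb P(I=j)=(1-\rho)\rho^j$, and evaluate $y_I$. A result of at most $h+L\|y_{I+1}-y_I\|$ is an *alarm*. The procedure ends at the first alarm.

**Lemma 3.** *For any sequence with $m(y_0)>h$, the probability of a violation during $\rho$-sampling is at most $\rho$. If the sequence is a safe chain, then almost surely there is no alarm and $\bar f_T\to J_\rho(y,f)$.*

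*Proof.* Every violation is an alarm. Let $P_1$ and $P_2$ be the probabilities, in one trial, of a violation and of an alarm without a violation.

Fix $\omega$ with $g(y_0,\omega)>h$. If $g(y_j,\omega)>h$ for all $j$, no violation occurs. Otherwise let $j\ge1$ be the least index with $g(y_j,\omega)\le h$. A violation requires $I\ge j$, which has probability $\rho^j$. By (1), the choice $I=j-1$ gives an alarm without a violation, and it has probability $(1-\rho)\rho^{j-1}$.

Averaging over $\omega$ gives $(1-\rho)P_1\le\rho P_2$. If alarms are possible, the first one is therefore a violation with probability $P_1/(P_1+P_2)\le\rho$.

On a safe chain, $m(y_j)>h+L\|y_{j+1}-y_j\|$, so alarms have probability zero. The law of large numbers gives the last assertion. ∎

**Algorithm 2** has parameters $\beta\in(0,\alpha)$, $\tau>0$ and $\nu\in\mathbb N$. Put $\rho=\alpha-\beta$.

First, it makes $\nu$ trials of Algorithm 1 with $\beta$ in place of $\alpha$. To estimate $f$, cover $D$ in advance by finitely many open balls of radius $\tau$, and assign to each $x$ one ball containing it. Let $\hat f(x)$ be the mean of the results obtained in that ball, or zero if there are none.

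Next, call an eventually constant sequence $y$ in $G$ a *candidate* if $y_0$ is $x_0$ or is certified, and if, for each $j$,

$$y_{j+1}=y_j\qquad\text{or}\qquad\Gamma_\nu(y_j)-L\|y_{j+1}-y_j\|>h+L\tau.\tag{12}$$

The algorithm selects a candidate that maximizes $J_\rho(y,\hat f)$ to within $L\tau$, and applies $\rho$-sampling to it. If an alarm occurs, it resumes Algorithm 1.

**Theorem 5.** *Algorithm 2 is $\alpha$-safe. Suppose that $F\subset\Omega$, which always holds for $\delta=\infty$. Then, with probability tending to 1 as $\nu\to\infty$,*
$$\lim_{T\to\infty}\bar f_T\ge V_\alpha-\varepsilon,\qquad\text{where}\quad\varepsilon=\kappa_\alpha(\tau)+8L\tau+\frac{L\Delta\beta}{1-\alpha}.$$

The error $\varepsilon$ does not depend on the problem and tends to zero with $\tau$ and $\beta$. The required $\nu$ does depend on the problem.

*Proof.* By Theorem 3 and Lemma 3, the probability of a violation is at most $\beta+\rho=\alpha$.

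Take a safe chain from $S$ whose value is within $L\tau/2$ of $V_\rho$. Choose $y_0^*\in G\cap S$ within $\tau$ of its starting point and apply Lemma 1. Make the resulting chain constant from a sufficiently large index on. By (5), we obtain a fixed chain $y^*$ in $G$ with
$$J_\rho(y^*,f)\ge V_\rho-\kappa_\rho(\tau)-L\tau.$$
Since $\Gamma_\nu\ge m$, this chain always satisfies (12).

Consider an infinite run of Algorithm 1. Almost surely, the following statements hold for all sufficiently large $\nu$.

1. The chain $y^*$ is a candidate. Indeed, by Theorem 4, its starting point is $x_0$ or is eventually certified.
2. Every candidate is a safe chain in $\Omega$. Indeed, it starts in $S\subset\Omega$, and eventually $\Gamma_\nu\le m+L\tau$ on $\Omega$. The claim follows from (12) by induction along the chain.
3. We have $|\hat f-f|\le3L\tau$ on $\Omega$. Each ball meeting $\Omega$ receives infinitely many trials, and $f$ varies by at most $2L\tau$ on it. The mean of $g_t-f(x_t)$ over these trials tends to zero by the strong law for bounded martingale differences.

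When these statements hold, the selected candidate $y$ is a safe chain, and
$$J_\rho(y,f)\ge J_\rho(y^*,f)-7L\tau\ge V_\alpha-\varepsilon.$$
The last inequality uses (4) and $\kappa_\rho\le\kappa_\alpha$. Lemma 3 completes the proof. ∎

Call a level $v$ *attainable* for a problem if there are $\alpha$-safe methods that achieve $\liminf\bar f_T\ge v$ with probability arbitrarily close to 1.

**Corollary 2.** *For every $\alpha\in(0,1)$ and every problem with $F\subset\Omega$, the supremum of the attainable levels is $V_\alpha$.*

*Proof.* Levels below $V_\alpha$ are attainable by Theorem 5. If $v>V_\alpha$, then (4) gives $\rho>\alpha$ with $V_\rho<v$. By Theorem 2, every $\alpha$-safe method achieves $v$ with probability at most $\alpha/\rho<1$. ∎

For these problems the probability $\alpha/\rho$ in Theorem 2 is also sharp when $\rho>\alpha$. One can run the $\rho$-safe version of Algorithm 2 with probability $\alpha/\rho$ and otherwise stay at $x_0$.

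**Corollary 3.** *Let $\delta=\infty$.*

*i. We have $V_\alpha\le(1-\alpha)f(x_0)+\alpha\sup_\Omega f$. If $\alpha<1/2$, then also*
$$V_\alpha\le f(x_0)+\frac{\alpha}{1-2\alpha}\,(m(x_0)-h).$$

*ii. Let $A$ be a closed set that meets $\Omega_k$ and is at positive distance from $\Omega_{k-1}$. The largest long-run share of trials in $A$ that is attainable, in the sense above, is $\alpha^k$.*

*Proof.* All chains in (3) start at $x_0$ and stay in $\Omega$, which gives the first bound. Along a safe chain $R(y_{j+1})\le2R(y_j)$, so $\|y_j-x_0\|\le(2^j-1)R(x_0)$. The Lipschitz condition and summation in (3) give the second bound.

For assertion ii, take a safe chain that reaches $A$ in $k$ steps and then stays constant. Under $\alpha$-sampling, each trial falls in $A$ with probability $\alpha^k$. Conversely, repeat the proof of Theorem 2 with $\varphi$ and $\tau$ from the proof of Theorem 1. It shows that the lower limit of the share exceeds $\rho^k$ with probability at most $\alpha/\rho$. Hence no share above $\alpha^k$ is attainable. ∎

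The sampling in this proof has $\mathbb ET_A=\alpha^{-k}$. For such sets, therefore, (10) is sharp up to the factor $4(k+2)^2$.

## 5 Examples

**Example 1: an overestimated noise level.** Let $D=[0,10]$, $x_0=0$, $L=1$, $h=0$ and
$$f(x)=\max\{1.5,\;3-x,\;x-4.5\}.$$
Let the noise be additive and uniform on $[-0.5,0.5]$. Then $m\ge1$ and $\Omega=D$. The furthest points approached by safe chains from 0 with $1,\dots,7$ steps are
$$2.5,\quad3.5,\quad4.5,\quad5.5,\quad6.5,\quad8,\quad10.$$
For any level $4<\ell<6$, the results above give the following table.

| Known bound | $F$ | Least $\mathbb E\,T(\ell)$ as $\alpha\to0$ | $V_\alpha$ for $\alpha\le3/8$ |
|---|---|---|---|
| $\delta=0.5$ | $[0,10]$ | $O(1)$ | $5.5$ |
| $\delta=1.5$ | $[0,0.5)\cup(7,10]$ | $\Theta(\alpha^{-6})$ | $5.5$ |
| $\delta=\infty$ | $\emptyset$ | $\Theta(\alpha^{-7})$ | $3$ |

In the second row, expansion by the minorant alone never passes $0.5$. Algorithm 1 crosses to the other subregion, after which the maximizer can be used without further risk.

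In the third row, a chain must visit a point where $f=1.5$, at some index $j$, before it can improve on $f(0)=3$. It loses $1.5(1-\alpha)\alpha^j$ there and gains at most $2.5\alpha^{j+1}$ afterwards. Thus the maximizer can be located, but for $\alpha\le3/8$ no long-run improvement over the initial point is attainable.

**Example 2: a steady ascent.** Let $D=[0,1]$, $x_0=0$, $\delta=\infty$, and $g(x,\omega)=h+\eta+Lx$ with $\eta>0$. The margin above $h$ can almost double at each step, so
$$V_\alpha=h+(1-\alpha)\sum_{j\ge0}\alpha^j\min\{2^j\eta,\;\eta+L\}.$$
For $\alpha<1/2$, the ratio $(V_\alpha-f(0))/\eta$ tends to $\alpha/(1-2\alpha)$ as $\eta\to0$. The constant in Corollary 3 therefore cannot be improved.

## 6 Conclusions

Safe Lipschitz optimization with the threshold imposed on measured values is possible without a known noise bound, and its cost has been determined problem by problem. An uncertified passage of $k$ steps costs order $\alpha^{-k}$ trials. Without a noise bound, the best long-run performance is the value of a control problem discounted by $\alpha$.

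The lower bounds concern methods that must remain safe when the noise law varies with the trial point. They do not apply to a method that is told that the law is the same everywhere, since such a method can calibrate the noise at $x_0$. We have counted trials only, and have not studied the computational cost of selecting the chain in Algorithm 2. The sharp constant in Corollary 1, the borderline cases excluded there, and the exact optimal average for a horizon fixed in advance remain open.

## Appendix

**Algorithm 1: Expansion at risk $\alpha$**

Input: $x_0,L,h,\delta,\alpha,G,w$. For $t=0,1,\dots$:

1. Draw $x$ according to $w$. If $\Phi_t(x)\le h$, set $x\leftarrow x_0$.
2. With probability $1-\alpha w(x)/2$, go to step 4.
3. Draw $y$ according to $w$. If $\Gamma_t(x)-L\|x-y\|>h$, set $x\leftarrow y$ and go to step 2.
4. Evaluate $x_{t+1}=x$, and update $\Phi$, $\Gamma$ and the best measured value.

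**Algorithm 2: Long-run maximization at risk $\alpha$**

Input: that of Algorithm 1, and $\beta,\tau,\nu$. Set $\rho=\alpha-\beta$.

1. Make $\nu$ trials of Algorithm 1 at risk $\beta$, and form $\hat f$.
2. Select a candidate $y$ that maximizes $J_\rho(y,\hat f)$ to within $L\tau$.
3. Draw $I$ with $\mathbb P(I=j)=(1-\rho)\rho^j$, and evaluate $y_I$.
4. If the result exceeds $h+L\|y_{I+1}-y_I\|$, go to step 3. Otherwise resume Algorithm 1 from its state at the end of step 1.
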